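# The Verification Complexity of Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a conformal predictor over ranked candidates requires verifying which candidates are acceptable. Yu et al. (2026) bound this cost for in-order methods that never err, which must pay linearly in the calibration size. We study the cost over all randomized, adaptive, distribution-free methods with error probability δ. For arbitrarily dependent verdicts, we characterize it by an explicit search functional, up to constants, an iterated logarithm, and an additive learning term whose exponent is optimal. When the ranking sorts conditionally independent candidates by acceptance probability, the learning term disappears. One policy then recovers the threshold at a cost within a constant factor of every other policy, on every such distribution, up to the iterated logarithm. At a fixed margin, it returns the complete-verification prediction sets of $n$ examples with probability $1-1/n$ using $O(\log n)$ verifications.

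## 1 INTRODUCTION

A conformal predictor for retrieval or generation returns enough top-ranked candidates to include an acceptable one with probability $1-\alpha$ (Fisch et al., 2021; Quach et al., 2024). Choosing that depth requires relevance judgments or solution checks. How many are needed?

Yu et al. (2026) show that the conformal threshold can be certified while some searches remain unfinished. Their *rank-layer* procedure checks rank 1 on every example, then rank 2 on those still unresolved, and so on. For finite thresholds at high coverage, it costs less than twice the cheapest in-order certificate. Every such certificate, however, exhibits an acceptable candidate for most examples and excludes all ranks before the threshold on the rest. A statistical guarantee need not require this evidence.

Consider a retrieval system whose first few passages answer most of the answerable questions. Rank-layer spends most of its work confirming that the other questions have no answer. We estimate the fraction of such questions while finishing very few of their searches. A short *screen* removes the easy questions. Random *probes*, each costing at most two verifications on average, account for the rest without bias.

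Our main result is that this strategy, with the screen and probe weights learned from data, essentially cannot be improved.

- **Arbitrary laws.** At margin $\Delta$, the cost is of order $\alpha\Gamma\Delta^{-2}\log(1/\delta)$, where $\Gamma$ is the value of the best screen and weights (Theorem 1). Learning them on pools of size $K$ adds a term $K^{3/2}/\Delta$. No policy achieves a smaller exponent than $3/2$ (Theorem 2).
- **Ordered laws.** When the ranking agrees with acceptance probabilities, the same policy is instance-optimal with no learning term (Theorem 3). This includes infinite thresholds at margins up to $\alpha$.

All bounds are nonasymptotic. The lower bounds allow any query order, revisiting examples, and continuing after an acceptable candidate is found.

## 2 PROBLEM SETUP

**Candidates and verification.** A pool has verdicts $z\in\{0,1\}^K$ with unknown law $P$. Its score is $\kappa=\min\{j:z_j=1\}$, with $\min\varnothing=\infty$. Write
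$$s_r=P(\kappa>r),\qquad p_r=s_{r-1}-s_r,\qquad c_r=\mathbb E\min(\kappa,r)=\sum_{i=0}^{r-1}s_i .$$
Thus $s_r$ is the miss rate of the top $r$ candidates, and $c_r$ is the cost of searching them in order. Let $q(u)=\min\{r\in[K]:s_r\le u\}$ and $q=q(\alpha)$.

**Policies and correctness.** A policy has access to independent pools from $P$. Each query reveals one verdict at unit cost. The policy may use past verdicts and private randomness, and sees nothing else.

Fix $0<\alpha\le1/2$, a tolerance $0\le\varepsilon\le\alpha/4$, and $0<\delta\le1/20$. An answer $\hat r$ is *correct* if
$$q(\alpha)\le\hat r\le q(\alpha-\varepsilon).$$
A finite correct answer has coverage at least $1-\alpha$, and $\varepsilon=0$ demands exact recovery. A policy is *$\delta$-correct* if, under every law, it returns a wrong answer with probability at most $\delta$. Section 4.4 treats a fixed calibration sample.

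**Margin.** Put
$$\Delta=\max\Big\{\varepsilon,\ \min_{r\in[K]}|s_r-\alpha|\Big\},\qquad \mathcal L=\log\frac1\delta+\log\log\frac8\Delta .$$
A depth $r\in[K]$ is *critical* if $|s_r-\alpha|\le\Delta$. Cost statements assume $0<\Delta\le\alpha$. The second inequality is automatic when $q$ is finite. The letters $c,C$ without arguments or subscripts, and the symbol $\lesssim$, refer to absolute constants.

## 3 SCREEN-AND-PROBE CALIBRATION

### 3.1 Estimating a miss rate without finishing searches

A *list* $A$ is a sequence of distinct ranks, searched until the first positive. Let $c(A)$ be the expected search length and $s(A)$ the probability of finding nothing.

A *design at depth $r$* consists of a list $A$ in $[r]$, called the screen, and a probability vector $\lambda$ on $[r]$. Define
$$R(A)=\{A\text{ finds nothing and }\kappa\le r\},\qquad V(A,\lambda)=\mathbb E\Big[\frac{\mathbf 1_{R(A)}}{\lambda\cdot z}\Big],$$
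where $\lambda\cdot z=\sum_{j\le r}\lambda_jz_j$ and $0/0=0$.

A *probe* queries one rank drawn from $\lambda$. If the verdict is negative, it outputs 0. Otherwise it queries fresh draws from $\lambda$ until one is positive, and outputs the number of fresh draws. When $\lambda\cdot z>0$, this output has mean exactly one. When $\kappa>r$, it is zero after a single query.

**Lemma 1 (Screen and probe).** Let $\lambda>0$, $s(A)\lesssim\alpha$ and $\eta\le2\alpha$. Given a number $\hat V$, one can estimate $s_r$ at expected cost $\lesssim\alpha\eta^{-2}(1+c(A)+\hat V)$. If $\hat V\ge V(A,\lambda)$, the error is at most $\eta/2$ with probability $0.99$.

### 3.2 Locating the threshold

The policy alternates an accurate estimate at one depth with a small rank-layer run that decides how far to advance. The routine Estimate learns a design from pilot pools and applies Lemma 1 (Appendix A.2).

**Algorithm 1.** Set $\beta=\alpha-\varepsilon$, $r=\ell=0$ and $\eta=1/10$. The $i$th execution of Step 1 or Step 4 uses fresh pools and $\delta'=\delta/(2i^2)$.

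1. Call Estimate to obtain $\hat s$ with $|\hat s-s_r|\le\eta$, except with probability $\delta'$.
2. If $\hat s+\eta\le\alpha$, return $r$.
3. If $\hat s\le\beta+4\eta$, halve $\eta$ and go to Step 1.
4. Run rank-layer on $\lceil C\eta^{-1}\log(1/\delta')\rceil$ pools. Let $X_j$ be the fraction with $r<\kappa\le j$. Stop after the first layer $r'$ with $X_{r'}\ge\eta$. If there is none, return $\infty$. If $X_{r'}\ge20\eta$, return $r'$.
5. Set $r=r'$. If $\eta\ge2\alpha$, also set the screening depth $\ell=r'$. Go to Step 1.

**Proposition 1 (Validity).** Algorithm 1 is $\delta$-correct.

## 4 VERIFICATION COMPLEXITY

### 4.1 The cost of calibration under an arbitrary law

For a critical depth $r$, define
$$\Gamma_r=\min\big\{c(A)+V(A,\lambda):\ A\ne\varnothing,\ s(A)\le2\alpha\big\},$$
where the minimum is over designs at depth $r$. The first term pays for screening. The second is the mean time of a random search, charged only to pools that contain an acceptable candidate. Searching the whole prefix is one design, so $\Gamma_r\le c_r\le K$.

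**Theorem 1 (Verification complexity).** Let $P$ be any law and $r$ any critical depth.

(a) With probability at least $1-\delta$, Algorithm 1 answers correctly within
$$C\Big(\frac{\alpha\Gamma_r}{\Delta^2}+\frac{K^{3/2}}{\Delta}\Big)\mathcal L\quad\text{queries.}$$

(b) Suppose the verdicts after rank $r$, if any, are independent of the first $r$. With probability at least $3/4$, every $\delta$-correct policy uses at least
$$c\Big(\frac{\alpha\Gamma_r}{\Delta^2}-\frac{CK}{\Delta}\Big)\log\frac1\delta\quad\text{queries.}$$

Part (b) places no restriction on the first $r$ verdicts or on the score distribution. Given any $P$, redraw the later verdicts independently from their law conditional on $\kappa>r$. This preserves both. Hence, once $\alpha\Gamma_r\ge CK^{3/2}\Delta$, part (a) is the best bound expressible through these two laws, up to constants and the iterated logarithm.

**Hard pools hide changes in coverage.** The lower bound moves probability between uncovered and covered pools, in proportion to the time a good design needs to find a positive. Greedy screening and optimal probe weights ensure that no other search detects this change much faster.

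### 4.2 Learning the design has an unavoidable cost

**Theorem 2 (Cost of adaptation).** Let $\alpha=1/2$, $\varepsilon=0$ and $C/K\le\rho\le1/4$. For every $\delta$-correct policy there is a law with
$$q=\infty,\qquad \Delta\asymp(\rho K)^{-1/2},\qquad\Gamma_K\le2\rho K,$$
under which the policy uses at least $cK/\Delta^2\asymp\sqrt\rho\,K^{3/2}/\Delta$ queries with probability at least $1/2$.

Take $\rho=K^{-\gamma}$ for a small $\gamma>0$. The theorem shows that $K^{3/2}$ in Theorem 1(a) cannot be replaced by $K^{3/2-\gamma}$, even if the whole bound is multiplied by $K^{o(1)}$.

### 4.3 Screen-and-probe is instance-optimal for ordered laws

Call $P$ *ordered* if there are random probabilities $\theta_1\ge\dots\ge\theta_K$ such that, given $\theta$, the verdicts are independent with means $\theta_j$. This is a form of the probability ranking principle (Robertson, 1977). The law of $\theta$ is arbitrary and unknown. An example is independently sampled solutions sorted by a score in which acceptance probability is monotone.

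Here it suffices to use a prefix screen and decreasing weights. With $L=q(2\alpha)$, let
$$M_r=\min_{\lambda_1\ge\dots\ge\lambda_r}\mathbb E\frac{\mathbf 1\{L<\kappa\le r\}}{\lambda\cdot z},\qquad G_r=c_{\min(L,r)}+M_r,\qquad \Psi(r,h)=\frac{\alpha G_r}{h^2}+\frac{c_r}{h},$$
where $\lambda$ is a probability vector.

**Theorem 3 (Instance optimality).** Let $P$ be ordered. Put $\underline q=\min\{q,K\}$ and $\bar q=\min\{q(\alpha-\varepsilon),K\}$.

(a) With probability at least $1-\delta$, Algorithm 1 answers correctly within $C\,\Psi(\bar q,\Delta)\,\mathcal L$ queries.

(b) With probability at least $3/4$ under $P$, every $\delta$-correct policy uses at least $c\,\Psi(\underline q,\Delta)\log(1/\delta)$ queries.

For exact recovery, $\underline q=\bar q$, so the bounds agree up to an absolute constant whenever $\delta\le1/\log(8/\Delta)$. The competing policy may be tailored to $P$ and may query beyond the threshold.

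For an example, take $\theta_1=1/2$ and $\theta_j=j^{-2}$ for $j\ge2$, so that $s_r=(r+1)/(4r)$. Put $\alpha$ midway between $s_{q-1}$ and $s_q$, with $q\ge2$. Weights $\lambda_j\propto1/j$ give $\Psi(q,\Delta)\lesssim\Delta^{-2}\log^2q$. Rank-layer needs order $\Delta^{-2}$ pools to return $q$ reliably, and spends order $q$ queries per pool.

### 4.4 The same predictor below the certificate cost

Now fix $n$ calibration pools and a conformal index $(n+1)/2\le k\le n$. Complete verification returns the $k$th smallest score $\kappa_{(k)}$. Run Algorithm 1 with $\varepsilon=0$ and level $(n-k+\tfrac12)/n$ on pools drawn from this table with replacement. If it reaches $nK$ queries, verify the whole table instead.

**Corollary 1 (Exact recovery from a sample).**

(a) On every table, this method returns $\kappa_{(k)}$ with probability at least $1-\delta$. Under exchangeability, $\mathbb P(\kappa_{n+1}\le\hat r)\ge k/(n+1)-\delta$.

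(b) If the pools are i.i.d. from $P$, each upper bound $t$ above, evaluated at this level, holds with probability at least $1-\delta-t^2/n$, provided $t<nK$.

(c) If also $\delta\le1/40$ and $n\ge C\Delta^{-2}\log(1/\delta)$, the lower bounds of Theorems 1 and 3 apply to every method with the recovery guarantee in (a).

With $\delta=1/n$ and the margin bounded below, the cost is $O(\log n)$. A certificate for a finite threshold needs at least $k>n/2$ queries.

## 5 RELATED WORK

**Verification for calibration.** The ranked verification model and rank-layer are due to Yu et al. (2026). Davidov et al. (2025) allocate a sampling budget for conformal time-to-event bounds, optimizing within a family of censoring rules. Our comparison is with all query policies.

**Repeated sampling.** Lee and Valiant (2021) give optimal adaptive estimators for mixtures of coins. Their reduction from many coins to one is the model for Lemma 3. Recent work on pass@$k$ studies extrapolation (Zhang et al., 2026), certification of scaling curves (Sarkar and Baichoo, 2026), and unbiased estimation that continues past the first success (arXiv:2612.50708). Attempts there are conditionally i.i.d., so there is no choice of which candidate to verify. That choice, and the cost of learning it, are the subject of Theorems 1–3.

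**Sequential inference and search.** Sequential sampling is known to identify a quantile at a cost governed by its margin (Howard and Ramdas, 2022). Iterated logarithms already arise in one-sided testing with an unknown margin (Farrell, 1964). Our lower bounds use change of measure (Chernoff, 1959; Kaufmann et al., 2016). The probe is a weighted form of the waiting-time estimator of Karp, Luby and Madras (1989). The greedy inequality in Lemma 5 adapts the min-sum set cover analysis of Feige, Lovász and Tetali (2004).

## 6 DISCUSSION

To leading order, calibration must pay for screening the easy examples and for finding positives in the remaining covered ones. Exhaustive searches of uncovered examples contribute only at order $1/\Delta$.

**Limitations.** Queries have unit cost and verdicts are noiseless. The lower bounds exclude features beyond the ranking. For unordered laws, verdicts after the critical depth can act as such features, which is why Theorem 1(b) has an independence condition. Computation is not charged, and the general estimation routine searches an exponentially large family. Constants are not optimized and no experiments are reported. On small samples with small margins, rank-layer may remain cheaper.

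## A PROOFS OF THE UPPER BOUNDS

### A.1 Probes and pilot bounds

*Proof of Lemma 1.* Fix $z$ with $\Lambda=\lambda\cdot z>0$. With probability $\Lambda$, a probe outputs a geometric variable of mean $1/\Lambda$. So its output has mean 1 and second moment at most $2/\Lambda$, and its expected cost is 2.

Screen a pool with $A$. Set $Y=0$ if a positive is found. Otherwise let $Y$ be one minus the average of $J=1+\lfloor\hat V/\alpha\rfloor$ independent probes. Then
$$\mathbb EY=s_r,\qquad \mathbb EY^2\le s_r+2V(A,\lambda)/J,$$
and the expected cost is at most $c(A)+2Js(A)$. If $\hat V\ge V(A,\lambda)$, the second moment is $\lesssim\alpha$, because $s_r\le s(A)$. Average over $\lceil C\alpha/\eta^2\rceil$ pools and apply Chebyshev's inequality. ∎

We also use the following bound. If $0\le f\le F$ and $\bar f$ is its mean over $m$ independent pools, then
$$\mathbb P\big(\mathbb Ef>2\bar f+2Fx/m\big)\le e^{-x}.\tag{1}$$
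It follows from $\mathbb Ee^{-f/F}\le e^{-\mathbb Ef/(2F)}$ and Markov's inequality.

### A.2 The routine Estimate

Appendix A.3 shows that the following hold at each call, provided the earlier steps succeeded:
$$\begin{gathered}\beta-40\eta\le s_r\le\beta+10\eta,\qquad \eta\ge\Delta/10,\qquad r=0\text{ or }s_{r-1}>\beta,\\ \ell\le\min(L,r),\qquad s_\ell\le21\alpha\ \text{ if }\eta<2\alpha.\end{gathered}\tag{2}$$

**Lemma 2.** Assume (2), and let $r_*$ be any critical depth. With probability at least $1-\delta'$, Estimate has error at most $\eta$ and cost
$$\lesssim\min\big\{\Psi(r,\eta),\ \alpha\Gamma_{r_*}/\eta^2+K^{3/2}/\eta\big\}\log(1/\delta').$$
The accuracy guarantee requires no condition on $\Delta$.

*Proof.* For $r=0$, return 1 at no cost. For $r\ge1$, we give one routine for each term of the minimum. Each is accurate with probability $0.95$ and meets its cost bound with probability $0.9$.

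*Plain search* means searching the top $r$ ranks of $\lceil C(\alpha+\eta)/\eta^2\rceil$ pools and reporting the fraction missed. It is accurate by (2) and Chebyshev's inequality.

**General routine.** If $\eta\ge\alpha/\sqrt K$, use plain search, at cost $\lesssim K^{3/2}/\eta$. Otherwise fully verify $m=\lceil\sqrt K/\eta\rceil$ pilot pools. Then $K/m\le\sqrt K\eta\le\alpha$.

Consider triples $(r',A,v)$ with the following properties:

- $A$ is a list in $[r']$, sorted by rank within each block of positions $[2^l,2^{l+1})$.
- The entries of $v\in\mathbb R^{r'}$ are positive multiples of $1/K$ with sum at most 2.

There are at most $16^K$ such lists. Indeed, choose the underlying set, then the last block, then the earlier blocks in decreasing size, in at most $2^K\cdot2^K\cdot2^{K+K/2+\cdots}$ ways. There are at most $4^K$ weight vectors for each $r'$. So there are $e^{O(K)}$ triples.

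Any design rounds to such a triple. Sorting within blocks at most doubles the search length, and $v_j=(\lfloor K\lambda_j\rfloor+1)/K\ge\lambda_j$.

For every triple, apply (1) with $x=CK$ to four functions: the search length of $A$, its miss indicator, $2\mathbf 1_{R(A)}/(v\cdot z)$, and $|\mathbf 1\{\kappa>r\}-\mathbf 1\{\kappa>r'\}|$. Their ranges are at most $K$, 1, $2K$ and 1. This gives upper bounds $\hat c,\hat u,\hat V,\hat d$ on their means, all valid with probability $0.99$.

Choose the triple minimizing $\alpha(\hat c+\hat V)+K\hat d$ subject to $\hat u\le C\alpha$. Use plain search if none qualifies. Estimate $s_{r'}$ by Lemma 1 with $\lambda\propto v$. Estimate $s_r-s_{r'}$ by fully verifying $\lceil400\hat d/\eta^2\rceil$ pools. The sum has error at most $\eta$ with probability $0.97$.

For the cost, round the optimal design at $r_*$. By (2), $|s_r-s_{r_*}|\le60\eta$. With probability $0.96$, each of its four pilot means is at most 100 times its expectation. This triple then qualifies and has objective $\lesssim\alpha\Gamma_{r_*}+K^{3/2}\eta$. The pilot costs $mK\lesssim K^{3/2}/\eta$. Markov's inequality for the remaining queries gives the claim.

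**Prefix routine.** If $\eta\ge2\alpha$, use plain search, at expected cost $\lesssim c_r/\eta$. Otherwise take $m=\lceil1/\eta\rceil$ pilot pools. Screen them with $A=(1,\dots,\ell)$, and verify all top $r$ ranks of those missed. The expected cost is $\lesssim(c_\ell+\alpha r)/\eta\lesssim c_r/\eta$, since $c_r\ge r\beta$.

Let $\hat\lambda$ minimize the pilot mean of $f_\lambda=\mathbf 1\{\ell<\kappa\le r\}/(\lambda\cdot z)$ over nonincreasing probability vectors. On each block of ranks $[2^l,2^{l+1})$, let $v_j$ be the least power of two that is at least $\max\{\hat\lambda_{2^l},(r2^l)^{-1/2}\}$. Then $v\ge\hat\lambda$, $v_j\le2^{-l}$ and $\sum_jv_j\le11$.

Put $i=\lfloor\log_2r\rfloor-l$. The weight on block $l$ has at most $i+1$ possible values. Restricted to the event that $\kappa$ lies in block $l$, the function $f_v$ depends only on the weights of blocks $l,l+1,\dots$. It therefore has at most $(i+1)!$ possible forms, each bounded by $r2^{-i/2}$.

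Apply (1) to these forms with $x_i=\log(200\cdot2^i(i+1)!)$, and sum over blocks. Since $\sum_i2^{-i/2}x_i<\infty$, with probability $0.99$ the design with $\lambda\propto v$ satisfies
$$V(A,\lambda)\le\hat V:=22\bar f_v+Cr/m.$$
Apply Lemma 1 with this design.

To bound $\hat V$, compare $\hat\lambda$ with the average of the minimizer in $M_r$ and the uniform vector on $[\min(L,r)]$. Since $s_i\ge2\alpha$ for $i<L$,
$$\mathbb E\bar f_v\le2M_r+2\min(L,r)s_\ell\lesssim G_r.$$
So the expected cost is $\lesssim\alpha(G_r+r\eta)/\eta^2+c_r/\eta\lesssim\Psi(r,\eta)$, and Markov's inequality applies.

**Amplification.** A trial alternates queries between the two routines and keeps the first answer. It is accurate with probability $0.9$. It meets twice the smaller cost bound with probability $0.9$. Interleave $\lceil C\log(1/\delta')\rceil$ independent trials, stop when 80% have finished, and return the median of their answers. By Hoeffding's inequality, except with probability $\delta'$, fewer than 20% of all trials are inaccurate and fewer than 20% are slow. ∎

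### A.3 Correctness and total cost

*Proof of Proposition 1 and Theorems 1(a) and 3(a).* In Step 4, put $x_j=s_r-s_j$. Call the step *successful* if, for both $x\in\{\eta,20\eta\}$ and all $j$,
$$x_j\le x/2\ \Rightarrow\ X_j<x,\qquad x_j\ge2x\ \Rightarrow\ X_j\ge x.$$
By monotonicity in $j$, four Chernoff bounds give this with probability $1-\delta'/2$.

The conditions (2) hold initially, and at $r=0$ the algorithm goes to Step 4. Suppose they hold and the next steps succeed.

- A return in Step 2 has $s_r\le\alpha$ and $s_{r-1}>\beta$, so it is correct.
- Halving in Step 3 implies $\varepsilon<5\eta$ and $\alpha-2\eta<s_r\le\beta+5\eta$. Hence $\Delta\le5\eta$, and the first line of (2) is preserved.
- Step 4 starts with $s_r>\beta+3\eta$. If it returns $\infty$, then $s_K>\beta$, so this answer is correct.
- Otherwise Step 4 finds $r'$ with $s_{r'-1}>\beta+\eta$ and $x_{r'}>\eta/2$. If it returns $r'$, then $x_{r'}>10\eta$, so $s_{r'}<\beta$ and the answer is correct. If it continues, then $x_{r'}<40\eta$, which preserves the first line of (2).

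The depth $\ell$ changes only when $s_{r'-1}>2\alpha$, so $\ell\le L$. When $\eta$ is first below $2\alpha$ we have $\ell=r$, so $s_\ell\le\beta+10\eta\le21\alpha$. Thus (2) persists.

A successful Step 4 stops by layer $u=\min(\{j:x_j\ge2\eta\}\cup\{K\})$. Here $s_{u-1}>\beta+\eta$, so $u\le\bar q$ and $c_u\ge u\eta$. A Chernoff bound for the variables $\min(\kappa,u)/u$ bounds the cost of the step by $Cc_{\bar q}\eta^{-1}\log(1/\delta')$, except with probability $\delta'/2$.

The failure probabilities sum to less than $\delta$. Each value of $\eta$ admits at most 14 advances, since each lowers $s_r$ by $\eta/2$. As $\eta\ge\Delta/10$, there are $O(\log(8/\Delta))$ steps, and $\log(1/\delta')\lesssim\mathcal L$ throughout. Summing Lemma 2 over the geometric sequence of accuracies proves Theorem 1(a). For Theorem 3(a), also use $r\le\bar q$ and $G_r\le144G_{\bar q}$, which is proved at the end of Appendix B.2. ∎

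## B PROOFS OF THE LOWER BOUNDS

### B.1 Information per query

For a list $B$, let $H_B$ be the event that it contains a positive. Consider the observation that reveals all of $z$ on $H_B$, and reveals only a miss otherwise. Let $D_B$ be the KL divergence between its laws under $P$ and $Q$. Say that $Q$ has *rate* $\varrho$ if $D_B\le\varrho\,c(B)$ for every list $B$.

**Lemma 3.**

(a) If $Q$ has rate $\varrho$, the transcript of a policy making at most $t$ queries has KL divergence at most $\varrho t$.

(b) Suppose two laws have rate $\varrho$, and every answer that is correct under $P$ is wrong under one of them. With probability at least $3/4$ under $P$, every $\delta$-correct policy uses at least $c\varrho^{-1}\log(1/\delta)$ queries.

*Proof.* (a) Fix the policy's randomness. The log-likelihood ratio is $\sum_i\log(P(E_i)/Q(E_i))$, where $E_i$ is the subcube revealed on pool $i$.

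Condition on all other pools. The queries to pool $i$ then form a decision tree. Let $B$ be its all-negative path. The leaf reached is a function of the observation defining $D_B$, and the tree has expected cost at least $c(B)$. By data processing, the expected $i$th term is at most $\varrho$ times the expected number of queries to pool $i$. Sum over $i$.

(b) Suppose the policy stops within $t$ queries with probability greater than $1/4$. It then does so correctly with probability at least $1/5$. So some event determined by the first $t$ queries has probability at least $1/10$ under $P$, and at most $\delta$ under one alternative. Hence $\varrho t\ge\mathrm{kl}(1/10,\delta)\gtrsim\log(1/\delta)$. ∎

A KL divergence is a sum over cells of $x\log(x/y)-x+y$. This term is at most $(x-y)^2/x$ when $y\ge x/2$, and at most $|x-y|$ when $y\ge x/4$. Therefore
$$Q=(1+w)P,\ \ |w|\le\tfrac12\quad\Longrightarrow\quad D_B\le\mathbb E[w^2;H_B]+\frac{\mathbb E[w;H_B]^2}{s(B)},\tag{3}$$
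$$Q\ge P/4\quad\Longrightarrow\quad D_B\le2\sum_{z\in H_B}|P(z)-Q(z)|.\tag{4}$$

### B.2 No list finds the hard pools quickly

**Lemma 4.** Let $P$ be ordered and let $B$ have length $b$. Then $p_j$ is nonincreasing, $s(B)\ge s_b$, and $c(B)\ge c_b$. Moreover, for $r\ge1$,
$$\mathbb E[\min(\kappa,r);H_B]\le c_b,\qquad c_r\,P(H_B\mid\kappa>r)\le c_b,$$
where the second inequality assumes $s_r>0$.

*Proof.* Set $\theta_j=0$ for $j>K$. Given $\theta$, the quantity $\theta_j\prod_{i<j}(1-\theta_i)$ is nonincreasing in $j$. Also, a prefix is the least likely set of its size to miss. Hence
$$P(\kappa>i,\ H_B)\le s_i-s_{i+b}.\tag{5}$$
Taking $i=0$ gives the bounds on $s(B)$ and $c(B)$. Summing (5) over $i<r$ gives the first displayed inequality, because $\sum_{i<r}(s_i-s_{i+b})\le c_b$.

The sequence $\prod_{i\le j}(1-\theta_i)$ is log-convex. By Cauchy–Schwarz, so is its mean $s_j$. Thus, for $i<r$,
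$$P(H_B\mid\kappa>r)\le1-s_{r+b}/s_r\le1-s_{i+b}/s_i.$$
Multiply by $s_i$ and sum over $i<r$. ∎

In particular, $jp_j\le1$ for ordered laws.

**Lemma 5.** Suppose that (i) $K=r$ and $s_r<2\alpha$, or that (ii) $P$ is ordered and $L\le r$. There are a list $A$ in $[r]$ with search length $T$, a number $V$, and a function $\sigma\ge0$ supported on $R(A)$, with the following properties.

The value $G=c(A)+V$ is at least $\Gamma_r$ in case (i). In case (ii), $V=M_r$ and $G=G_r$. In both cases,
$$s(A)\le2\alpha,\qquad c(A)\ge2\alpha|A|,\qquad \sigma\le3r,\qquad V\le\mathbb E\sigma\le6V,$$
$$\mathbb E[T;H_B]\le4c(B)\ \text{ for all }B,\qquad \mathbb E[z_j\sigma^2]\le72G\ \text{ for all }j\le K.\tag{6}$$

*Proof in case (i).* Build $A$ greedily, each time adding the rank that catches the most remaining probability. Stop as soon as $A$ is nonempty and $s(A)\le2\alpha$.

Let $u_i$ be the miss probability after $i$ steps. Put $\pi_i=u_{i-1}-u_i>0$ and $t_i=u_{i-1}/\pi_i$. Before step $i$, no rank catches more than $\pi_i$ of the remaining mass. So, with $b=|B|$,
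$$\mathbb E[T;H_B]\le\sum_i\min(b\pi_i,u_{i-1})=\sum_i\pi_i\min(b,t_i).$$

For $0\le t<b$, take the first $i$ with $t_i\ge2t$, if there is one. The first $t$ ranks of $B$ miss with probability at least
$$u_{i-1}-t\pi_i\ge\tfrac12u_{i-1}\ge\tfrac12\sum_{i'}\pi_{i'}\mathbf 1\{t_{i'}\ge2t\}.$$
Summing over $t$ gives $c(B)\ge\frac14\sum_i\pi_i\min(b,t_i)$. This proves the first part of (6).

Let $\lambda$ minimize $V(A,\cdot)$, with value $V$, and put $\sigma_0=\mathbf 1_{R(A)}/(\lambda\cdot z)$. The derivative toward the $j$th unit vector $e_j$ is nonnegative, which says $\mathbb E[z_j\sigma_0^2]\le V$. Define $\sigma$ in the same way from the average of $\lambda$ and the uniform vector. Then $\sigma\le\min(2\sigma_0,2r)$, and $\mathbb E\sigma\ge V$ by optimality.

*Proof in case (ii).* Take $A=(1,\dots,L)$ and $V=M_r$. Lemma 4 gives the first part of (6). Let $\lambda$ attain $M_r$, and define $\sigma_0$ as before. Differentiating toward the uniform vector on $[m]$ gives
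$$\frac1m\sum_{i\le m}\mathbb E[z_i\sigma_0^2]\le M_r\qquad(m\le r).\tag{7}$$
Put
$$v_j=\tfrac16\big(\lambda_{\lceil j/2\rceil}+2/r+\mathbf 1\{j\le2L\}/L\big),\qquad \sigma=\mathbf 1_{R(A)}/(v\cdot z).$$
The vector $v$ is nonincreasing, has sum at most 1, and dominates $\lambda/6$. Hence $V\le\mathbb E\sigma\le6V$. Also $\sigma\le3r$.

Fix $j\le K$ and let $m=\min(j,r)$. If $m\le2L$, then $z_j\sigma\le6L$. By (5),
$$\mathbb E[z_j\sigma^2]\le36L^2p_{L+1}\le72\sum_{i\le L}ip_i\le72c_L.$$

If $m>2L$, take any integer $i\in[m/2,m]$. For $z\in R(A)$ with $z_j=1$, let $z'$ exchange coordinates $i$ and $j$. This map is injective, $z'\in R(A)$, and $z'_i=1$. Also $P(z')\ge P(z)$, because $\theta_i\ge\theta_j$.

Furthermore, $\lambda\cdot z'\le6\,v\cdot z$. For $j\le r$ this uses $\lambda_i\le\lambda_{\lceil j/2\rceil}$, and for $j>r$ it uses $\lambda_i\le2/r$. Thus $\mathbb E[z_j\sigma^2]\le36\,\mathbb E[z_i\sigma_0^2]$. Average over the at least $m/2$ choices of $i$ and apply (7). ∎

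**Monotonicity of $G_r$.** Let $P$ be ordered and $r\le r'$. If $M_r\le c_{\min(L,r)}$, then $G_r\le2G_{r'}$. Otherwise $L<r$ and $G_r\le2M_r$. Let $\lambda'$ attain $M_{r'}$. Cauchy–Schwarz and (6) give
$$M_r^2\le(\mathbb E\sigma)^2\le\mathbb E[\sigma^2\,\lambda'\cdot z]\,M_{r'}\le144M_rM_{r'}.$$
In both cases $G_r\le144G_{r'}$.

### B.3 Tilting by search time

**Lemma 6.** In either case of Lemma 5, suppose $|s_r-\alpha|\le h\le\min(\alpha,G/r)/30$. Then there are laws $Q^\pm$ with $Q^\pm(\kappa>r)=s_r\pm h$ and rate $\lesssim h^2/(\alpha G)$.

*Proof.* Write $a=s_r$, and set
$$\tau=(T+\sigma)\mathbf 1\{\kappa\le r\},\qquad w=h\Big(\frac{\mathbf 1\{\kappa>r\}}a-\frac{\tau}{\mathbb E\tau}\Big),\qquad Q^\pm=(1\pm w)P.$$
We have $\tau\le4r$ and $\mathbb E\tau=c(A)-a|A|+\mathbb E\sigma\in[G/3,6G]$. So $|w|\le1/2$ and $\mathbb Ew=0$, and the miss rates are as stated.

First let $|B|\le r$. Every initial segment of $B$ misses with probability at least $a$. Thus $s(B)\ge a$ and $|B|\le c(B)/a$. By (6) and $|A|\le G/(2\alpha)$,
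$$\mathbb E[\sigma^2;H_B]\le72G|B|\lesssim\frac{G\,c(B)}\alpha,\qquad \mathbb E[T^2;H_B]\le4|A|\,c(B)\lesssim\frac{G\,c(B)}\alpha.$$
Using $P(R(A))\le2\alpha$ and $\mathbb ET\le G$, we also get
$$\mathbb E[\sigma;H_B]^2\le2\alpha\,\mathbb E[\sigma^2;H_B]\lesssim G\,c(B),\qquad \mathbb E[T;H_B]^2\le4G\,c(B).$$
Finally, $P(H_B\mid\kappa>r)\le5c(B)/G$. In case (i) this probability is zero. In case (ii), use Lemma 4 and $G\le c_r+2\alpha r\le5c_r$. Substituting these bounds in (3) gives $D_B\lesssim h^2c(B)/(\alpha G)$.

Lists with $|B|>r$ occur only in case (ii). There $c(B)\ge c_r\ge ar$, so
$$D_B\le\mathbb Ew^2\lesssim h^2\Big(\frac1\alpha+\frac rG\Big)\lesssim\frac{h^2c(B)}{\alpha G}.\qquad∎$$

*Proof of Theorem 1(b).* We keep the later verdicts independent, with unchanged law, under both alternatives. They then act as private randomness, so Lemma 5(i) applies to the first $r$ ranks.

The claim is empty unless $\alpha\Gamma_r>CK\Delta$. In that case, since $\Gamma_r\le K$, the conditions of Lemma 6 hold with $h=3\Delta$. Every answer at most $r$ is wrong under $Q^+$. Every answer above $r$ is wrong under $Q^-$. Apply Lemma 3(b). ∎

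### B.4 Ordered laws

*Proof of Theorem 3(b).* Write $a=s_r$. We first construct alternatives of rate $\lesssim1/\Psi(r,h)$ in two situations.

- *Down:* $|a-\alpha|\le h$, $a\le2\alpha$ and $a-h\ge\alpha/2$. The new miss rate at depth $r$ is $a-h$.
- *Up:* $r=q$, $\alpha-a<h\le\frac34p_r$ and $a+h\le\frac34$. The new miss rate at depth $r$ is $a+h$.

In both situations $c_r\ge\alpha r/2$ and $G_r\le5c_r$. If $\alpha G_r\ge150hc_r$, then Lemma 6 applies and gives the claim. Otherwise $\Psi(r,h)\lesssim c_r/h$, so a rate $\lesssim h/c_r$ suffices.

*Down.* Remove mass $h$ proportionally from $\{\kappa>r\}$. Redistribute it according to the probability measure
$$\nu=\frac1{c_r}\Big(\kappa\,\mathbf 1\{\kappa\le r\}P+a\sum_{j\le r}\delta_{e_j}\Big),$$
where $\delta_{e_j}$ is the point mass at $e_j$. The new law is at least $P/4$. By Lemma 4 and $a\min(|B|,r)\le c(B)$, we have $\nu(H_B)\le2c(B)/c_r$. Then (4) and Lemma 4 give rate $6h/c_r$.

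*Up.* Let $\mu=\mathbb E[\kappa;\kappa\le r]\ge rp_r$, and consider two laws. The first moves the measure $(h/\mu)\kappa\mathbf 1\{\kappa\le r\}P$ to the zero vector. It is at least $P/4$, so (4) and Lemma 4 give rate $2h/\mu$.

The second changes $P(\kappa>r)$ to $a+h$ and keeps both conditional laws, using the zero vector if $a=0$. Its rate is at most $\mathrm{kl}(a,a+h)\le4h^2/\alpha$. Since $rh\le rp_r\le1$,
$$c_r/h=\mu/h+ar/h\le\mu/h+\alpha/h^2.$$
So one of the two laws has rate $\lesssim h/c_r$.

It remains to make every correct answer wrong. Let $g=\min_{r\in[K]}|s_r-\alpha|\le\Delta$.

1. Suppose $q=\infty$. Use Down at $r=K$ with $h=g+\varepsilon+\Delta/4$. This makes the answer $\infty$ wrong.
2. Suppose $q<\infty$ and $s_{q-1}-\alpha<\alpha-s_q$. Then $L\le q-1$. Use Down at $r=q-1$ with the same $h$, which makes all answers at least $q$ wrong. Mixing with uniform weights gives $G_q\le2G_{q-1}+2qp_q\le4G_{q-1}$. Also $c_q\le2c_{q-1}$.
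3. Otherwise $g=\alpha-s_q\le p_q/2$. Use Up with $h=\min(\frac32\Delta,\frac34p_q)$, which makes $q$ wrong. Larger answers are correct only if $g<\varepsilon$. In that case, Down at $r=q$ with $h=\varepsilon$ makes them all wrong.

In each case $\Psi(r,h)\gtrsim\Psi(\underline q,\Delta)$. Lemma 3(b) completes the proof. ∎

### B.5 The cost of adaptation

*Proof of Theorem 2.* Put $m=\rho K$, and choose $p\asymp1/m$ with $(1-p)^{m+10\sqrt m}=1/2$. For $S\subseteq[K]$, let $P_S$ have independent Bernoulli($p$) verdicts on $S$ and zeros elsewhere. Draw $S$ by including each rank independently, with probability either $\rho$ or $(1+\xi)\rho$, where $\xi=20/\sqrt m$.

Under the first prior, Chebyshev's inequality gives $\big||S|-m\big|\le5\sqrt m$ with probability at least $0.96$. Every such $P_S$ has $q=\infty$, $\Delta\asymp m^{-1/2}$ and $\Gamma_K\le|S|\le2m$. Under the second prior, $q$ is finite with probability at least $0.98$.

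Suppose the policy stops within $t$ queries with probability at least $1/2$ on every law of the first kind. It then returns $\infty$ within $t$ queries with probability above $0.4$ under the first prior, and at most $0.07$ under the second. So the transcript divergence is at least an absolute constant.

We may assume that only the first $t$ pools are queried. Under either prior, the *columns* of this $t\times K$ table are i.i.d. Apply Lemma 3(a) with columns in the role of pools.

A list of $b$ entries in one column hits with probability $x\le\rho\min(1,pb)$ and has expected cost at least $3b/4$. On a hit, the likelihood ratio is the constant $1+\xi$. So
$$D_B=\mathrm{kl}\big(x,(1+\xi)x\big)\le2\xi^2\rho pb,$$
and the rate is $\lesssim1/(Km)$. Hence $t\gtrsim Km\asymp K/\Delta^2$. ∎

## C FIXED CALIBRATION SAMPLES

*Proof of Corollary 1.* (a) The empirical law has threshold $\kappa_{(k)}$ at level $(n-k+\frac12)/n$. Proposition 1 therefore gives recovery on every table. Exchangeability gives $\mathbb P(\kappa_{n+1}\le\kappa_{(k)})\ge k/(n+1)$, and a union bound gives the coverage claim.

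(b) Draw each row when it is first queried. The first $t$ rows drawn are distinct except with probability $t^2/n$. Until a row repeats, the run can be coupled with a run on independent pools from $P$.

(c) With $\varepsilon=0$, Appendices B.3 and B.4 declare an answer wrong by comparing the level with at most two miss rates of the law in question. These miss rates are at distance at least $\Delta/4$ from the level. By Hoeffding's inequality, their empirical versions lie on the same sides except with probability $\delta$. A method with the guarantee in (a) thus gives those answers with probability at most $2\delta$, and Lemma 3(b) applies with $2\delta$ in place of $\delta$. ∎
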